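# What Large Populations Can Learn from Ex-Post Regret: The Case of Interdependent Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ex-post regret learning by large, randomly matched populations in finite games whose payoffs may depend on everyone's type. We determine which play can persist when individual switching probabilities are known only to be bounded away from zero. This yields a revelation principle for weakly non-bossy social choice functions. If no set of lies is self-sustaining, the direct mechanism with any positive share of truthful agents is learned in time logarithmic in the population size. Otherwise, in every finite mechanism, some individual rules and initial conditions delay learning for exponential time. Under private values, the first case is strategy-proofness. Efficient auctions with linear interdependent values fall in the second case on fine grids of signals, however weak the interdependence, and even approximate efficiency cannot be guaranteed. Exact efficiency also fails under *every* ex-post regret rule: in each mechanism, under sufficiently concentrated full-support priors, misallocation stays bounded away from zero as the population grows and then mistakes vanish.

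*Keywords:* Ex-Post Regret Learning; Random Matching; Interdependent Values; Ex-Post Equilibrium; Implementation; Efficient Auctions.

*JEL:* C72; C73; D44; D82; D83.

## 1 Introduction

Ex-post equilibrium is a standard tool for designing mechanisms without a prior. When values are interdependent, it is the concept under which efficient auctions are known to exist (Maskin (1992), Dasgupta and Maskin (2000)). Its appeal is that nobody regrets her action once the types are revealed. That explains why players would stay at such an equilibrium. It does not explain how they would find it.

Saran and Serrano (2010) offer an explanation for private values. Their players are drawn from large populations, hold no beliefs, and occasionally adopt an action that would have done better in their last match. In weakly acyclic games, including the second-price auction, this process reaches an ex-post equilibrium whatever the distribution of types. They leave interdependent values open. We take up that case and ask which social objectives such learners can be led to by *some* mechanism.

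The absorbing states are still the pure ex-post equilibria. What changes is that lies become contagious. Under private values, a truthful bidder in a second-price auction never has regret. Under interdependent values, an opponent who overstates her signal can make a truthful bidder overpay. The victim revises her bid, and her new bid misleads others. In a large population the issue is whether such episodes die out.

Our first result covers all finite games. We define *persistent configurations* by a condition on better replies. Play outside them becomes rare within a time that does not depend on the population size. Conversely, any play inside one can last exponentially long, for suitable individual switching probabilities and initial conditions (Theorem 3.2).

Our second result characterizes what can be implemented (Theorem 4.2). Call a social choice function *learnable* if some finite mechanism leads all such populations to it in subexponential time. The designer may rely on a share of agents who follow instructions. A weakly non-bossy function is learnable if and only if no set of lies is self-sustaining. In that case the direct mechanism succeeds in logarithmic time, with an arbitrarily small share of truthful agents, or with none if there are no payoff ties. Indirect mechanisms therefore add nothing. Under private values the condition is strategy-proofness.

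Our main application is an impossibility result for auctions. Let bidder $i$ value an object at $v_i+\gamma\sum_{j\ne i}v_j$, where $0<\gamma<1$ and signals lie on a fine grid. The efficient allocation is ex-post incentive compatible. Nevertheless, the following statements hold for every finite mechanism.

- Under every prior, some population of learners sustains an expected surplus loss of at least $(1-\gamma)\gamma^2/48$ at some type profile for exponential time (Theorem 4.5 and Corollary 4.8). The bound does not depend on the mechanism or the grid.
- Under every ex-post regret rule, including each rule of Saran and Serrano, there are full-support priors under which misallocation does not disappear as the population grows and then mistakes vanish (Theorem 4.6). These priors are concentrated near one type profile.

With two bidders, Theorems 4.5 and 4.6 apply on fine grids to every monotone allocation rule that always sells and depends on both signals (Corollary 4.9). Finally, in the two-bidder second-price auction the failure requires neither heterogeneous learners nor concentrated priors. If switching probabilities are proportional to a fixed power of regret, the symmetric equilibrium is not learned on fine grids under any prior with density bounded below (Theorem 4.10).

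### 1.1 Related Literature

Bergemann and Morris (2008, 2009) study full ex-post implementation and robust implementation. In the linear auction model, approximately efficient allocations are robustly implementable with $N$ bidders when $\gamma<1/(N-1)$. For learning under all ex-post regret rules, the corresponding threshold on fine grids is zero. Jehiel et al. (2006) show that nontrivial deterministic ex-post implementation generically fails with multidimensional signals. Our negative results apply to one-dimensional signals, where the incentive constraints can be met. The use of nearly complete information to test a mechanism has a static precedent in Chung and Ely (2003). Weak non-bossiness is due to Saijo, Sjöström and Yamato (2007).

Mechanisms for adaptive agents are studied by Cabrales (1999), Sandholm (2002) and Mathevet (2010). Closest in aim are Cabrales and Serrano (2011), who study implementation in the recurrent classes of better-reply dynamics. We require in addition that learning time not grow exponentially with the population. Arieli and Young (2016) show that such growth can occur in weakly acyclic population games. Our lower bounds hold across all mechanisms for a given objective.

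Several ideas come from evolutionary game theory. Deviations that support one another destabilize equilibria under payoff-sampling dynamics (Sethi (2000), Sandholm, Izquierdo and Izquierdo (2020), Arigapudi, Heller and Milchtaich (2021)). Heterogeneous learners can stabilize miscoordination (Arigapudi, Heller and Schreiber (2025)). Our deterministic approximation is of a standard kind (Benaïm and Weibull (2003), Roth and Sandholm (2013)). The potential in Theorem 4.6 adapts the average Lyapunov functions of Hofbauer and Sigmund (1998) to a setting in which the messages that count as lies can change over time.

### 1.2 Plan of the Paper

Section 2 sets out the model. Section 3 treats general games. Section 4 turns to implementation and contains the applications to auctions. Section 5 discusses what remains open, and the proofs are in Section 6.

## 2 Ex-Post Regret Learning

There are $N\ge2$ positions. Position $i$ has a finite set of types $V_i$, a finite set of actions $A_i$, and a payoff $\pi_i(v,a)$ that may depend on the whole type profile $v$. A type may be restricted to a nonempty subset of $A_i$, in which case "action" means an action available to it. Let $K\ge2$ bound every $|A_i|$.

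A *prior* is a profile $p=(p_i)$ of rational probability vectors with full support. Each position has $n$ individuals, of whom $np_i(v_i)$ have type $v_i$. We consider only $n$ for which these numbers are integers. In each period one individual is drawn uniformly and independently from each position, and those drawn play their current actions. A *round* consists of $n$ periods, so each individual plays once per round on average.

The *event* of a match is the pair $(v,a)$. An action $b$ is a *better reply* for $i$ at this event if the regret
$$\Delta=\pi_i(v,b,a_{-i})-\pi_i(v,a)$$
is positive. Lotteries are evaluated by expected payoffs. We assume that matched players learn enough to compute their regrets. In an auction, it suffices to learn one's own value and the others' messages.

Fix $\kappa\in(0,1/2]$. Under a **$\kappa$-rule**, each matched individual independently adopts each of her better replies with probability at least $\kappa$. She keeps her action with probability at least $\kappa$ and adopts no other action. The probabilities may depend on the individual and on the event. In Saran and Serrano (2010), everyone adopts each better reply with probability $q(\Delta)>0$, for a common function $q$ that leaves room for inertia. Every such rule is a $\kappa$-rule for some $\kappa$ independent of $n$.

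Some results allow *mistakes* at a rate $\alpha\in(0,\kappa/K]$. Each alternative action that is not a better reply is then adopted with probability $\alpha$, at the expense of inertia. The resulting Markov chain on individual action profiles is irreducible, and *long-run* quantities are expectations under its stationary distribution. Unless mistakes are mentioned, $\alpha=0$.

The *state* $x$ records the share $x(v_i,a)$ of type $v_i$ that uses action $a$.

## 3 Long-Run Behavior in Large Populations

A *configuration* $S$ assigns to every type a nonempty set of actions $S(v_i)$. An *$S$-event* is an event with $a_j\in S(v_j)$ for all $j$. For a given type $v_i$, write $a\to_S b$ if $b$ is strictly better than $a$ against some $(v_{-i},a_{-i})$ with $a_j\in S(v_j)$ for all $j\ne i$. Reachability under $\to_S$ includes paths of length zero.

**Definition 3.1.** A configuration $S$ is *closed* if $a\in S(v_i)$ and $a\to_S b$ imply $b\in S(v_i)$. It is *persistent* if, in addition, they imply that $a$ is reachable from $b$ under $\to_S$. An event is *persistent* if it is an $S$-event for some persistent $S$. Otherwise it is *transient*.

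**Theorem 3.2.** *Fix a finite game, a prior and $\varepsilon>0$.*

*(a) For every $\kappa$ there is $T$ such that, for all large $n$, under every $\kappa$-rule and initial condition, the expected fraction of transient events in any $T$ consecutive rounds is at most $\varepsilon$.*

*(b) Let $y$ be a state supported in a persistent configuration. There are $\kappa,c>0$ such that, for all large $n$, some $\kappa$-rule and initial condition keep every coordinate of the state within $\varepsilon$ of $y$ for $e^{cn}$ rounds, with probability at least $1-e^{-cn}$.*

**Remark:** If nobody has regret at any persistent event, regret becomes rare in bounded time. Otherwise it can affect a fixed fraction of matches for exponential time. Weak acyclicity does not separate the two cases. A $2\times2$ coordination game is weakly acyclic, yet the configuration of all its actions is persistent.

The next lemma lets us reason about an arbitrary mechanism without knowing its equilibria.

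**Lemma 3.3.** *Every finite game has a persistent configuration $S^*$ with the following property. If $C$ is a configuration and, for every type, each action in $C(v_i)$ is reachable from $S^*(v_i)$ under $\to_C$, then $C\subseteq S^*$.*

## 4 Implementation in Large Populations

Let $u_i(o,v)$ be the utility of outcome $o$, and let $f$ be a social choice function on $V=\prod_iV_i$. A *mechanism* consists of finite message sets $A_i$ and an outcome function $g$. It induces the payoffs $\pi_i(v,a)=u_i(g(a),v)$.

The designer may rely on *followers*: a rational share $\lambda\in[0,1)$ of each type who always send a message prescribed for that type. Formally, each type is split into two payoff-identical types, one of which has a single available action.

We call $f$ **learnable** if there are a mechanism, a share of followers and a prior with the following property. For every $\kappa$ and $\varepsilon>0$ there are horizons $T_n=e^{o(n)}$ such that, for all large $n$, all $\kappa$-rules and all initial conditions, the expected fraction of matches in the first $T_n$ rounds with an outcome other than $f(v)$ is at most $\varepsilon$.

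In the *direct mechanism*, we identify reports $v_i$ and $v_i'$ when $f(v_i,\cdot)=f(v_i',\cdot)$, and write $[v_i]$ for the resulting message. Any other message is a *lie* for type $v_i$. A *deception* is a configuration $D$ of the direct mechanism with $[v_i]\in D(v_i)$ for every type.

**Definition 4.1.** A deception $D$ is *self-sustaining* if, for every type, each message in $D(v_i)$ is reachable from $[v_i]$ under $\to_D$. The function $f$ is *contagion-free* if no self-sustaining deception contains a lie.

There is a simple test. Let $D^0$ contain all messages, and let $D^{k+1}(v_i)$ be the set reachable from $[v_i]$ under $\to_{D^k}$. This operation is monotone, so the sequence decreases to the largest self-sustaining deception. Thus $f$ is contagion-free exactly when the procedure removes every lie.

We call $f$ *weakly non-bossy* if, for every type $v_i$ and lie $m_i$, there is $v_{-i}$ with
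$$u_i(f(m_i,v_{-i}),v)\ne u_i(f(v),v).$$
It has *no ties* if $u_i(f(m_i,m_{-i}),v)\ne u_i(f(v_i,m_{-i}),v)$ for all $i$, $v$, $m_{-i}$ and lies $m_i$.

**Theorem 4.2.** *For a weakly non-bossy $f$, the following are equivalent.*

*(i) $f$ is learnable.*

*(ii) $f$ is contagion-free.*

*(iii) In the direct mechanism with any positive share of truthful followers, for every prior and $\kappa$ there are $C,c>0$ such that the expected number of liars after $t$ rounds is at most $Cne^{-ct}$, for all $n$, all $\kappa$-rules and all initial conditions.*

*The implication from (i) to (ii) holds for every $f$. If $f$ has no ties, (ii) implies the bound in (iii) without followers.*

Under (iii), the last lie disappears after $O(\log n)$ rounds in expectation. Success in subexponential time, in one mechanism and under one prior, therefore implies success in logarithmic time under every prior.

**Corollary 4.3.** *Suppose that each $u_i$ depends on the type profile only through $(v_1,\dots,v_i)$. A weakly non-bossy $f$ is learnable if and only if it is ex-post incentive compatible. In particular, under private values it is learnable if and only if it is strategy-proof.*

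### 4.1 Application: Auctions

One object is for sale. Bidder $i$ has payoff $\chi_i\varphi_i(v)-P_i$, where $\varphi_i(v)$ is her value, $\chi_i$ her probability of winning and $P_i$ her expected payment. An *allocation rule* $\omega$ specifies the admissible winners at each type profile. The *misallocation probability* of an event is the probability that the object does not go to an admissible winner.

Mechanisms may use arbitrary lotteries and payments. We impose neither participation nor budget constraints. From here on there are no followers unless we say otherwise.

**Definition 4.4.** The rule $\omega$ has a *corner* if there are two bidders, labeled 1 and 2, fixed types $v^\circ$ of the others, and types $s_1,s_2,s_3\in V_1$ and $t_1,t_2,t_3\in V_2$, not necessarily distinct, such that the following hold (we suppress $v^\circ$).

1. Bidder 1 is the only admissible winner at $(s_1,t_1)$, $(s_3,t_1)$ and $(s_3,t_3)$.
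2. Bidder 2 is the only admissible winner at $(s_1,t_2)$, $(s_1,t_3)$ and $(s_2,t_3)$.
3. $\Gamma:=\min\{\varphi_1(s_2,t_3)-\varphi_1(s_3,t_1),\ \varphi_2(s_3,t_1)-\varphi_2(s_1,t_2)\}>0$.

Given a corner, put
$$v^*=(s_3,t_1,v^\circ),\qquad L=\max_{i=1,2}|\varphi_i(s_3,t_1)-\varphi_i(s_1,t_3)|,\qquad \varepsilon^*=\frac{\Gamma}{2\Gamma+L}.$$

To see why corners matter, consider a match at $v^*$. If bidder 1 alone imitates $s_1$, she still wins. If bidder 2 alone imitates $t_3$, she still loses. Incentive compatibility forces the liar's payment to be unchanged, so neither lie causes its author any regret. Each lie, however, changes the price that the *other* bidder faces. Condition 3 makes that change large enough for the other bidder's lie to become a better reply.

**Theorem 4.5.** *Suppose that $\omega$ has a corner. Every mechanism has a persistent event, at one of the six type profiles of the corner, with misallocation probability at least $\varepsilon^*$.*

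*Consequently, for every prior and $\varepsilon<\varepsilon^*$ there are $\kappa,c>0$ such that, for all large $n$, some $\kappa$-rule and initial condition keep the misallocation probability conditional on that profile above $\varepsilon$ for $e^{cn}$ rounds, with probability at least $1-e^{-cn}$.*

The first assertion also holds with followers. Hence no social choice function that allocates according to $\omega$ is learnable.

Theorem 4.5 chooses the learning rule. The next theorem takes the rule as given and chooses only the prior.

**Theorem 4.6.** *Suppose that $\omega$ has a corner. For every mechanism and $\kappa$ there is $\zeta>0$ with the following property. For every prior with $p_j(v^*_j)\ge1-\zeta$ for all $j$, there is $\eta>0$ such that, for every mistake rate $\alpha\in(0,\eta]$ and all sufficiently large $n$, the long-run frequency of misallocation is at least $\eta$ under every $\kappa$-rule.*

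The bound $\eta$ depends on the mechanism and the prior, but not on $\alpha$ or $n$.

Instability of each equilibrium would not be enough to prove this. A mechanism might answer every outbreak of lies by moving the population to a new equilibrium that uses different messages. The proof shows that such moves cannot make misallocation vanish.

Under private values the same limit behaves well for every prior.

**Proposition 4.7.** *Let values be private, and let $f$ be strategy-proof and weakly non-bossy. For every prior and $\kappa$ there is $C$ such that, for every mistake rate $\alpha$ and all sufficiently large $n$, the long-run frequency of outcomes other than $f(v)$ in the direct mechanism is at most $C\alpha$ under every $\kappa$-rule.*

This covers the second-price auction on a common grid with fair tie-breaking. A bid $m\ne v_i$ is strictly worse than the truth when all opponents bid $m$.

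We now exhibit corners. Let $Z=\{0,\delta,2\delta,\dots,1\}$.

**Corollary 4.8.** *Let $V_i=Z$ and $\varphi_i(v)=v_i+\gamma\sum_{j\ne i}v_j$, where $0<\gamma<1$ and $\delta\le\gamma/12$. The efficient rule has a corner with $\varepsilon^*>\gamma/4$, so Theorems 4.5 and 4.6 apply. In Theorem 4.5, the conditional expected loss of surplus can be kept above $(1-\gamma)\gamma^2/48$.*

Efficiency is not essential. Call a rule $\omega:[0,1]^2\to\{1,2\}$ *monotone* if the winner still wins when her own signal rises.

**Corollary 4.9.** *Suppose that two bidders have continuous values on $[0,1]^2$, each strictly increasing in the other bidder's signal. Let $\omega$ be monotone. Unless $\omega$ coincides almost everywhere with a function of a single signal, its restriction to $Z^2$ has a corner for all sufficiently small $\delta$, and Theorems 4.5 and 4.6 apply.*

### 4.2 Application: Second-Price Auctions

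Take two bidders with signals in $Z$ and values $v_i+\gamma v_j$. The admissible bids are $(1+\gamma)m$ for $m\in Z$, and we call $m$ the bidder's *report*. The higher bidder wins and pays the lower bid. Ties are broken by a fair coin. Reporting one's signal is an efficient symmetric ex-post equilibrium.

Let all individuals use $q(\Delta)=q_0\Delta^k$ for $\Delta>0$, where $k\ge0$ and $0<2^kq_0|Z|<1$. Regrets never exceed 2, so this leaves room for inertia. The case $k=0$ treats all better replies alike, and $k=1$ makes switching proportional to regret.

**Theorem 4.10.** *Fix $\gamma\in(0,1)$, $k\ge0$ and $\beta\ge2$. There are $d,\eta>0$ with the following property. If $\delta\le d$ and $p_i(v_i)\ge\delta/\beta$ for every type, then for every sufficiently small $\alpha>0$ and all sufficiently large $n$, the long-run fraction of bidders whose report differs from their signal by more than $d$ is at least $\eta$.*

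The constants $d$ and $\eta$, which we have not optimized, depend only on $\gamma$, $k$ and $\beta$. Refining the grid therefore does not remove the failure.

## 5 Conclusion

In large populations, ex-post regret learning supports weakly non-bossy strategy-proof mechanisms, and their analogues when interdependence runs in one direction. It does not support the efficient auctions of the standard model with mutual interdependence, and no finite mechanism repairs this for all learners and priors.

These conclusions concern learners who react to their last match, with switching probabilities that stay bounded below as the population grows. They do not cover longer memories, or the limit in which switching becomes rare in a population of fixed size. We also leave open whether a designer who knows a common rule $q$ can obtain approximate efficiency under all priors. Theorem 4.5 rules this out when the rules are unknown, and Theorem 4.6 rules out exact efficiency even when they are known.

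## 6 Proofs

We begin with a deterministic approximation. For a given type, let $R(a,b;x)$ be the probability that $b$ is strictly better than $a$ when the opponents are drawn according to $p$ and $x$. A *$(\kappa,\alpha)$-path* is an absolutely continuous curve of states that satisfies, for each type and almost every $t$,
$$\dot x(v_i,b)=\sum_{a\ne b}\big[x(v_i,a)\,r(a,b,t)-x(v_i,b)\,r(b,a,t)\big],$$
with measurable, type-dependent rates such that
$$\kappa R+\alpha(1-R)\le r\le R+\alpha(1-R).\tag{1}$$
Since $\alpha\le r\le1$, every share satisfies
$$\dot x\ge\alpha-Kx,\qquad\text{and hence}\qquad x(t)\ge\frac{\alpha}{2K}\ \text{ for } t\ge1.\tag{2}$$

**Lemma 6.1.** *Fix a game, a prior, $\kappa$ and an integer $T\ge1$.*

*(a) Paths on $[0,T]$ are uniformly Lipschitz. A uniform limit of $(\kappa,\alpha_l)$-paths with $\alpha_l\to\alpha$ is a $(\kappa,\alpha)$-path.*

*(b) Along a $(\kappa,0)$-path, the support is the same closed configuration at all times $t>0$.*

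*(c) Suppose that the average over $[0,T]$ of a continuous function of the state lies in an interval $I$ along every $(\kappa,\alpha)$-path. For every $\varepsilon>0$ and all large $n$, its expected average over any $T$ consecutive rounds is within $\varepsilon$ of $I$, uniformly over $\kappa$-rules and initial conditions. If everyone uses the same $q$, it suffices to consider paths on which $r$ equals the expected switching probability.*

*Proof:* Consider the cumulative flows $\int_0^t x(v_i,a)r(a,b,s)\,ds$. A curve is a path exactly when it has cumulative flows with two properties. Changes in shares equal net flows, and each flow increment lies between the integrals of $x(v_i,a)$ times the two bounds in (1). The flows are uniformly Lipschitz, and both properties survive uniform limits. This gives (a).

For (b), let $S$ be the smallest closed configuration containing the support of $x(0)$. Let $y$ be the sum of all shares outside $S$. Leaving $S$ requires an opponent outside $S$, so $\dot y\le Cy$ for some constant $C$. Hence $y\equiv0$. Positive shares stay positive by (2). By induction on the steps that generate $S$, the lower bound in (1) makes every share in $S$ positive at every $t>0$.

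For (c), count the switches from $a$ to $b$ by type $v_i$, divide by $np_i(v_i)$, and interpolate linearly, measuring time in rounds. These empirical flows are uniformly Lipschitz. The conditional expected increment of each in one period is $x(v_i,a)r/n$ for some $r$ satisfying (1).

The martingale parts have variance $O(T/n)$. By Doob's inequality they stay within $n^{-1/3}$ of zero with probability $1-O(n^{-1/3})$, uniformly over rules and initial conditions. By the Arzelà–Ascoli theorem, any sequence of such realizations with $n\to\infty$ has a subsequence converging to a path. This proves the claim for the first $T$ rounds, and the Markov property extends it to any $T$ consecutive rounds. With a common $q$, the same argument applies with the exact expected switching probability in place of (1). ∎

Starting the process at its stationary distribution shows that (c) also bounds long-run quantities.

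**Proof of Theorem 3.2:** *(a)* Let $e(x)$ be the probability of a transient event at state $x$. By Lemma 6.1(c), it suffices to show that the average of $e$ over $[0,T]$ tends to zero as $T\to\infty$, uniformly over $(\kappa,0)$-paths.

Every path extends to $[0,\infty)$ by using the lower rates in (1). By Lemma 6.1(a), the space of such paths is compact under locally uniform convergence, and time shifts act continuously on it. Suppose that the claim fails along paths $x^l$ and horizons $T_l\to\infty$. Shift $x^l$ by a time drawn uniformly from $[0,T_l]$, and take a weak limit of the resulting distributions. This gives a shift-invariant distribution on paths with $E[e(x(1))]>0$.

By Lemma 6.1(b), each path has a closed support $S(x)$ at positive times, and shifts preserve it. Let $S$ be closed but not persistent. Then some type has $a\in S(v_i)$ and $a\to_Sb$, with $a$ outside the set $U$ of actions reachable from $b$.

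Along a path with support $S$, nothing flows out of $U$, while the flow from $a$ to $b$ is positive. The share $x_U$ of $U$ is therefore strictly increasing. But invariance gives
$$E\big[\mathbf 1\{S(x)=S\}\,(x_U(2)-x_U(1))\big]=0.$$
So $S(x)$ is almost surely persistent. Then $e(x(1))=0$ almost surely, a contradiction.

*(b)* Let $y$ be supported in the persistent configuration $S$. Choose $y'$ within $\varepsilon/3$ of $y$ with support exactly $S$. Assign every individual a *home* action so that the distribution of home actions tends to $y'$. For some $\beta\in(0,1)$ and all large $n$, each pair consisting of a type and an action in $S$ is assigned to at least $2\beta n$ individuals.

Everyone starts at home. An individual adopts each better reply with probability $\kappa\le1/K$ when at home, and with probability $1/K$ when away. This is a $\kappa$-rule. Play remains in $S$. By persistence, an individual who is away has a $\to_S$-path home, of minimal length $l\le K$.

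Put $\zeta=\min\{\beta,\varepsilon p_{\min}/3\}$, where $p_{\min}$ is the smallest prior probability of a type. While fewer than $\zeta n$ individuals are away, the state is within $\varepsilon$ of $y$. Moreover, each opposing profile allowed by $S$ is met with probability at least $\beta^{N-1}$. A matched individual who is away then moves one step closer to home with probability at least $\mu=\beta^{N-1}/K$.

Give an individual at distance $l$ the weight $1-(\mu/2)^l$. If she is away and matched, her weight changes in expectation by at most
$$(\mu/2)^l-\mu(\mu/2)^{l-1}=-(\mu/2)^l\le-\nu,\qquad \nu:=(\mu/2)^K.$$
If she is at home, it changes in expectation by at most $K\kappa$.

Let $W$ be the total weight. The number of individuals away lies between $W$ and $2W$. Hence, while $W<\zeta n/2$, the drift of $W$ per period is at most $-\nu W/n+NK\kappa$. Choose $\kappa=\nu\zeta/(8NK)$. The drift is then at most $-\nu\zeta/8$ on $[\zeta n/4,\zeta n/2)$, and increments are bounded by $N$.

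For a small $s>0$ independent of $n$, $e^{sW}$ is therefore a supermartingale on this range. Each excursion above $\zeta n/4$ reaches $\zeta n/2$ with probability at most $e^{-s(\zeta n/4-N)}$. There are at most $ne^{cn}$ excursions in $e^{cn}$ rounds. A union bound with $c<s\zeta/8$ finishes the proof. ∎

**Proof of Lemma 3.3:** Let $S^0$ contain all actions. Given a closed $S^k$, let $S^{k+1}(v_i)$ consist of those $a\in S^k(v_i)$ that are reachable, under $\to_{S^k}$, from every action reachable from $a$. This set is nonempty by finiteness, and it is closed under $\to_{S^k}$. Since $S^{k+1}\subseteq S^k$, the configuration $S^{k+1}$ is closed. The sequence becomes constant at a persistent configuration $S^*$.

Let $C$ be as in the statement, and suppose that $C\subseteq S^k$. Every $\to_C$-step is then a $\to_{S^k}$-step. As $S^{k+1}$ contains $S^*$ and is closed under such steps, $C\subseteq S^{k+1}$. Induction gives $C\subseteq S^*$. ∎

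**Proof of Theorem 4.2:** *(i) implies (ii).* Take a mechanism that makes $f$ learnable, and let $S^*$ be given by Lemma 3.3. Every $S^*$-event satisfies $g(a)=f(v)$. Otherwise, Theorem 3.2(b), applied to a state that puts all of each type $v_j$ on $a_j$, would keep the error frequency above a positive constant for exponential time.

For each type that is not a follower, choose $\tau(v_i)\in S^*(v_i)$. Then $g(\tau(v))=f(v)$ for all $v$. Let $D$ be a self-sustaining deception, and put
$$C(v_i)=\{\tau(v_i)\}\cup\{\tau(v_i'):[v_i']\in D(v_i),\ [v_i']\ne[v_i]\}.$$
Followers keep their single message.

The messages $\tau(\cdot)$ reproduce the outcomes of the direct mechanism. A shortest $\to_D$-path from $[v_i]$ to a lie $[v_i']$ therefore gives a $\to_C$-path from $\tau(v_i)$ to $\tau(v_i')$. Lemma 3.3 yields $C\subseteq S^*$.

If $D(v_i)$ contained a lie $[v_i']$, we would have
$$f(v_i',v_{-i})=g(\tau(v_i'),\tau(v_{-i}))=f(v_i,v_{-i})\quad\text{for all }v_{-i}.$$
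This contradicts $[v_i']\ne[v_i]$.

*(ii) implies (iii).* A contagion-free $f$ is ex-post incentive compatible. Indeed, a lie that is profitable against truthful opponents forms, together with the truthful messages, a self-sustaining deception. By weak non-bossiness, every lie is then strictly worse than the truth against some profile of followers. So a matched liar becomes truthful with probability at least $\mu=\kappa(\lambda p_{\min})^{N-1}$.

Let $D^0,\dots,D^{\bar k}$ be the sequence defined after Definition 4.1, ending at the truthful configuration. Let $Y_k$ be the number of individuals whose message is outside $D^k$. Then $Y_0=0$, and $Y_{\bar k}$ counts the liars.

The sets $D^k(v_i)$ are closed under $\to_{D^{k-1}}$. An individual can therefore leave $D^k$ only in a match that contains someone outside $D^{k-1}$. Such a match has probability at most $Y_{k-1}/n$. Hence the conditional expected change in one period satisfies
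$$E[\Delta Y_k]\le(-\mu Y_k+2NY_{k-1})/n.\tag{3}$$
For $W=\sum_{k=1}^{\bar k}(\mu/(4N))^kY_k$, this gives $E[\Delta W]\le-\mu W/(2n)$. Iterating over $nt$ periods proves (iii).

Now suppose that $f$ has no ties and that there are no followers. A message outside $D^k(v_i)$ is never better than the truth against opponents in $D^{k-1}$. So it is always strictly worse against them. The expected number of returns to the truth from outside $D^k$ in one period is thus at least $\kappa(Y_k-NY_{k-1})/n$. Inequality (3) holds with $\mu=\kappa$, and the conclusion follows as before.

*(iii) implies (i).* A match without liars produces $f(v)$, so a horizon independent of $n$ suffices. ∎

**Proof of Corollary 4.3:** Necessity was shown above. For sufficiency, suppose that a self-sustaining deception contains a lie, and let $i$ be the first position with one. Some type $v_i$ then has a better reply than the truth at an event in which all $j<i$ are truthful. Replace the type of each $j>i$ by a type for which her message is truthful. Player $i$'s utilities do not change, so ex-post incentive compatibility fails. ∎

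The two impossibility theorems rest on the following lemma. In it, bidders other than 1 and 2 have types $v^\circ$ and use arbitrary messages allowed by $S$.

**Lemma 6.2.** *Let $S$ be a closed configuration of a mechanism. Suppose that every $S$-event at the six profiles of a corner has misallocation probability at most $\varepsilon<\varepsilon^*$.*

*(a) $S(s_1)\cap S(s_3)=\emptyset$ and $S(t_1)\cap S(t_3)=\emptyset$.*

*(b) At $v^*$, if bidder 1 uses a message in $S(s_3)$ and bidder 2 one in $S(t_3)$, then bidder 1 has a better reply in $S(s_1)$. If bidder 2 uses a message in $S(t_1)$ and bidder 1 one in $S(s_1)$, then bidder 2 has a better reply in $S(t_3)$.*

*(c) Let $\varepsilon=0$. At $v^*$, every message in $S(s_1)\cup S(s_3)$ is a best reply for bidder 1 to every message in $S(t_1)$. Every message in $S(t_1)\cup S(t_3)$ is a best reply for bidder 2 to every message in $S(s_3)$.*

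*Proof:* We use one consequence of closedness. Against opposing types and messages allowed by $S$, a type weakly prefers each message in her own set to each message outside it. In particular, her set contains a best reply.

*(a)* Note that $\varepsilon<1/2$. Against $S(t_3)$, messages in $S(s_3)$ win with probability at least $1-\varepsilon$, and those in $S(s_1)\cup S(s_2)$ win with probability at most $\varepsilon$. So $S(s_3)$ is disjoint from both sets. Likewise, play against $S(s_1)$ shows that $S(t_1)$ is disjoint from $S(t_2)\cup S(t_3)$.

*(b)* Fix the messages of bidder 1's opponents, with bidder 2's in $S(t_3)$. Let $\chi(a)$ be bidder 1's winning probability and $U(a)$ her payoff at $v^*$. Take any $a_3\in S(s_3)$ and $a_2\in S(s_2)$. At $(s_2,t_3)$ she weakly prefers $a_2$ to $a_3$, so
$$U(a_2)-U(a_3)\ge[\varphi_1(s_2,t_3)-\varphi_1(s_3,t_1)]\,[\chi(a_3)-\chi(a_2)]\ge\Gamma(1-2\varepsilon).$$
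Choose $a_1\in S(s_1)$ that is a best reply at $(s_1,t_3)$. Since $|\chi(a_1)-\chi(a_2)|\le\varepsilon$, we have $U(a_1)-U(a_2)\ge-L\varepsilon$. Therefore
$$U(a_1)-U(a_3)\ge\Gamma-(2\Gamma+L)\varepsilon>0.$$

For bidder 2, fix a message of bidder 1 in $S(s_1)$ and use the corresponding notation. Take any $b_1\in S(t_1)$ and $b_2\in S(t_2)$. At $(s_1,t_2)$ she weakly prefers $b_2$ to $b_1$, so
$$U(b_2)-U(b_1)\ge[\varphi_2(s_3,t_1)-\varphi_2(s_1,t_2)]\,[\chi(b_2)-\chi(b_1)]\ge\Gamma(1-2\varepsilon).$$
A best reply $b_3\in S(t_3)$ at $(s_1,t_3)$ satisfies $U(b_3)-U(b_2)\ge-L\varepsilon$. Hence $U(b_3)>U(b_1)$.

*(c)* Against a message in $S(t_1)$, any $a_1\in S(s_1)$ and $a_3\in S(s_3)$ both win with certainty. Type $s_1$ weakly prefers $a_1$ and type $s_3$ weakly prefers $a_3$, so the two payments are equal. All messages in $S(s_1)\cup S(s_3)$ thus give the same payoff at $v^*$, and one of them is a best reply. The same argument applies to bidder 2, whose messages in $S(t_1)\cup S(t_3)$ lose with certainty against $S(s_3)$. ∎

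**Proof of Theorem 4.5:** Take $S^*$ from Lemma 3.3. If there are followers, the types named below are the unrestricted ones. Suppose that every $S^*$-event at the six profiles has misallocation probability below $\varepsilon^*$. There are finitely many events, so Lemma 6.2 applies.

Fix $a_3\in S^*(s_3)$, $b_1\in S^*(t_1)$, and messages in $S^*$ for the types $v^\circ$. Lemma 6.2(b) gives maps
$$h_1:S^*(t_3)\to S^*(s_1),\qquad h_2:S^*(s_1)\to S^*(t_3).$$
At $v^*$, the message $h_1(b)$ is better than $a_3$ against $b$, and $h_2(a)$ is better than $b_1$ against $a$.

Let $O\subseteq S^*(s_1)$ be a periodic orbit of $h_1\circ h_2$. Form $C$ from $S^*$ by adding $O$ to the set of type $s_3$ and $h_2(O)$ to the set of type $t_1$. Since $O=h_1(h_2(O))$, every added message is reached in one $\to_C$-step from $a_3$ or $b_1$. Lemma 3.3 gives $O\subseteq S^*(s_3)$, contradicting Lemma 6.2(a).

The second assertion follows from Theorem 3.2(b), applied to a state that concentrates each type of the offending event on its message in that event. ∎

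**Proof of Theorem 4.6:** We track the $M=|A_1|+|A_2|$ shares of the form $x(s_3,a)$ and $x(t_1,b)$. Denote them by $z_m$, where $m$ indexes the pair of type and message. Put
$$c=\kappa/2,\qquad \theta=c/(8K),\qquad B=2+\log(KM/\kappa).$$
Choose an integer $T$ with $(c/2)\theta^MT\ge2B+1$. Then choose $\xi>0$ so small that
$$2K\xi T\le1\qquad\text{and}\qquad\kappa(1-\xi)^2-2K\xi\ge c.$$
Let $\zeta=\xi/(2N)$, fix a prior as in the statement, and let $0<\alpha\le\xi$.

For a vector $\ell$, let $H_k(\ell)$ be the sum of its $k$ largest coordinates. Define the potential
$$\Psi=\sum_{k=1}^M\theta^kH_k(\log z).$$
Since $\sum_kk\theta^k\le2$, (2) shows that $-2\log(2K/\alpha)\le\Psi\le0$ from time 1 on. It also shows that $\Psi$ falls by at most $2KT$ over any later interval of length $T$.

Call a path segment of length $T$ *calm* if there is a closed configuration $S$ with two properties. Every $S$-event has zero misallocation probability, and each type has a share of at most $\zeta$ outside $S$ throughout the segment. Different calm segments may have different $S$. Steps 1 to 3 show that $\Psi$ rises by at least 1 over every calm segment with positive shares.

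*Step 1: lies grow on a calm segment.* Relabel the time interval as $[0,T]$. Say that a bidder's opponents are *standard* if they have their types in $v^*$ and use messages allowed by $S$. This has probability at least $1-\xi$.

Let $\Lambda$ consist of the pairs $(s_3,a)$ with $a\in S(s_1)$ and the pairs $(t_1,b)$ with $b\in S(t_3)$. Let $Y_1$ and $Y_2$ be the total shares of these two groups, and let $Y=Y_1+Y_2$.

Let $\rho_m(t)$ be the probability of meeting standard opponents against whom pair $m$ is not a best reply. The total rate out of $m$ is at most $K(\rho_m+2\xi)$. By Lemma 6.2(c), $\rho_m=0$ both on $\Lambda$ and on the pairs allowed by $S$. By the same result, each pair $m$ sends a flow of at least $\kappa\rho_mz_m$ into $\Lambda$.

By Lemma 6.2(a) and (b), the pairs allowed by $S$ lie outside $\Lambda$ and send into it a total flow of at least $\kappa(1-\xi)^2(Y_2+Y_1)$. The flow out of $\Lambda$ is at most $2K\xi Y$. Consequently,
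$$\dot Y\ge cY+\kappa\rho_mz_m\qquad\text{for every }m.\tag{4}$$

*Step 2: a share can fall substantially only by feeding $\Lambda$.* For $m\notin\Lambda$, let $\tau_m$ be the first time at which $K\int_0^t\rho_m=1$, or $T$ if there is none. Put $d_m=T-\tau_m$.

Up to time $\tau_m$ we have $z_m\ge e^{-2}z_m(0)$. Hence $z_m(T)\ge e^{-2-Kd_m}z_m(0)$. If $d_m>0$, integrating (4) gives
$$Y(\tau_m)\ge\frac{\kappa e^{-2}}{K}z_m(0),\qquad Y(T)\ge\frac{\kappa e^{-2}}{K}e^{cd_m}z_m(0).$$
For $m\in\Lambda$, put $d_m=T$. The bounds on $z_m(T)$ and $Y(T)$ then follow directly from (2) and (4).

Let $\hat m\in\Lambda$ have the largest share in $\Lambda$ at time $T$, so that $z_{\hat m}(T)\ge Y(T)/M$. Writing $\ell=\log z(0)$ and $\ell'=\log z(T)$, we obtain
$$\ell'_m\ge\ell_m-Kd_m-B\ \text{ for all }m,\qquad \ell'_{\hat m}\ge\ell_m+cd_m-B\ \text{ if }d_m>0.\tag{5}$$

*Step 3: the potential rises.* Number the pairs so that $\ell_1\ge\dots\ge\ell_M$. We claim that
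$$H_k(\ell')-H_k(\ell)\ge cd_k-2K\sum_{j<k}d_j-kB.\tag{6}$$
In each case below, bound $H_k(\ell')$ from below by the sum over the stated indices and use (5).

- If $d_k=0$, use $1,\dots,k$.
- If $d_k>0$ and $\hat m\ge k$, use $1,\dots,k-1,\hat m$. Apply the second inequality in (5) with $m=k$.
- If $\hat m<k$, use $1,\dots,k$. Here $d_k\le T=d_{\hat m}\le\sum_{j<k}d_j$, which bounds the change below by $-2K\sum_{j<k}d_j-kB$. To recover the term $cd_k$, note that $\rho_{\hat m}=0$ gives $\ell'_{\hat m}\ge\ell_{\hat m}-1$. This improves the bound by at least $KT\ge cd_k$.

Multiply (6) by $\theta^k$ and sum over $k$. The coefficient of $d_j$ is at least $c\theta^j-4K\theta^{j+1}=c\theta^j/2$. Since $d_{\hat m}=T$, the potential rises by at least $(c/2)\theta^MT-2B\ge1$.

*Step 4: segments with little misallocation are calm.* Let $e(x)$ be the misallocation probability of a random match at state $x$. There is $\eta_1\in(0,\xi]$ such that every segment with $\alpha\le\eta_1$ and $\int_0^Te\le\eta_1$ is calm.

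If not, Lemma 6.1(a) gives a sequence of segments that are not calm and that converge uniformly to a $(\kappa,0)$-path with $e\equiv0$. By Lemma 6.1(b), this path has a closed support $S$ at positive times. Since the prior has full support, no $S$-event misallocates. The path has no share outside $S$ on $[0,T]$, so all nearby segments are calm. This is a contradiction.

*Step 5: conclusion.* Let $\alpha\le\eta_1$. Divide $[1,1+JT]$ into $J$ segments, and suppose that $J'$ of them are not calm. The bounds on $\Psi$ give
$$(J-J')-2KTJ'\le2\log(2K/\alpha).$$
For $J$ large enough, Step 4 therefore shows that the average of $e$ over $[0,1+JT]$ is at least
$$2\eta:=\frac{\eta_1}{2T(1+2KT)}$$
along every $(\kappa,\alpha)$-path. The number $\eta\le\eta_1$ does not depend on $\alpha$. Lemma 6.1(c) completes the proof. ∎

**Proof of Proposition 4.7:** A truthful individual never has a better reply. Along any $(\kappa,\alpha)$-path, the truthful share $x$ of a type therefore satisfies $\dot x\ge\alpha(1-Kx)$. So $x\ge1/(2K)$ from time $1/\alpha$ on.

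Every lie is strictly worse than the truth against some truthful profile. From that time on, the share $y$ of liars of each type thus satisfies
$$\dot y\le-\mu y+K\alpha,\qquad \mu=\kappa\big(p_{\min}/(2K)\big)^{N-1}.$$
Its average over a long enough horizon is at most $2K\alpha/\mu$, uniformly over paths. A match without liars produces $f(v)$, so Lemma 6.1(c) gives the result. ∎

**Proof of Corollary 4.8:** Choose a multiple $d$ of $\delta$ in $[\gamma/12,\gamma/6]$. Give the other bidders signal 0, and let
$$(s_1,s_2,s_3)=(d,\,1-2d,\,1),\qquad(t_1,t_2,t_3)=(0,\,2d,\,1-d).$$
The highest signal has the highest value, so conditions 1 and 2 of Definition 4.4 hold. Also,
$$\Gamma=\gamma-(2+\gamma)d\ge\gamma/2,\qquad L=(1-\gamma)(1-d)\le1.$$
Hence $\varepsilon^*\ge\gamma/(2+2\gamma)>\gamma/4$.

At each of the six profiles, misallocation loses at least $(1-\gamma)d\ge(1-\gamma)\gamma/12$ of surplus. Apply Theorem 4.5 with $\varepsilon=\gamma/4$. ∎

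**Proof of Corollary 4.9:** Let $I$ be the set of signals of bidder 1 that win against a set of opposing signals of measure strictly between 0 and 1. Define $J$ likewise for bidder 2. By monotonicity, both are intervals. If either is null, $\omega$ is almost everywhere a function of one signal.

Otherwise, choose $(s^\circ,t^\circ)$ in the interior of $I\times J$. Relabeling the bidders if necessary, assume that bidder 2 wins there. Choose $d>0$ with $[s^\circ-2d,s^\circ]\subseteq I$ and $[t^\circ,t^\circ+2d]\subseteq J$. For $\delta<d$, choose grid points
$$s_1\in[s^\circ-2d,s^\circ-d],\qquad t_3\in[t^\circ+d,t^\circ+2d].$$
Bidder 2 wins at $(s_1,t_3)$, while bidder 1 wins at $(1,t_3)$ and at $(s_1,0)$.

Let $s_3$ be the lowest grid signal that beats $t_3$, and let $s_2=s_3-\delta$. Let $t_1$ be the highest grid signal that loses to $s_1$, and let $t_2=t_1+\delta$. Conditions 1 and 2 of Definition 4.4 follow from these choices and monotonicity.

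Moreover, $s_3>s^\circ$ and $t_1<t^\circ$, so $s_3-s_1\ge d$ and $t_3-t_1\ge d$. By compactness and strict monotonicity, the differences
$$\varphi_1(s_3,t_3)-\varphi_1(s_3,t_1)\qquad\text{and}\qquad\varphi_2(s_3,t_1)-\varphi_2(s_1,t_1)$$
have a positive lower bound independent of $\delta$. Uniform continuity gives $\Gamma>0$ for all small $\delta$. ∎

**Proof of Theorem 4.10:** A bidder with signal $v$, facing an opponent with signal $v_j$ and report $m_j$, gains
$$\sigma=v-m_j-\gamma(m_j-v_j)$$
from winning. Regrets are unchanged when all signals and reports are reflected around $1/2$. Put
$$b=\frac{\gamma(\gamma/32)^k}{768\beta},\qquad d=\frac b{40000},\qquad u=q_0|Z|.$$
In any match, a bidder switches because of regret with probability at most $2^ku$.

Call a bidder *close* if $|m-v|\le d$ and *far* if $|m-v|>8d$. For a far bidder with $v\in[1/4,1/2]$, define the weight
$$h(v,m)=\begin{cases}1+b&\text{if }m\in[5/8,11/16],\\ 1+b/40&\text{if }m<v,\\ 1&\text{otherwise.}\end{cases}$$
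For $v\in(1/2,3/4]$, put $h(v,m)=h(1-v,1-m)$. All remaining weights are zero. Let
$$Y=\sum_{i}\sum_{v_i,m}p_i(v_i)\,x(v_i,m)\,h(v_i,m).$$

We estimate $\dot Y$ along the paths of the common rule. Suppose that in each position a fraction of at most $\zeta\le d/\beta$ is not close. By reflection, it suffices to consider a far bidder with $v\in[1/4,1/2]$. Steps 1 to 3 concern her matches with close opponents.

*Step 1: where she moves.* Suppose that $m>v+8d$. If $m_j\ge m$ then $\sigma<0$, so she never regrets losing. She has regret only when $m_j\le m$ and $\sigma<0$, which implies $m_j>v-d$. Her better replies are then all reports below $m_j$, with a common regret, and possibly $m_j$ itself, with half that regret.

Conditional on a switch due to regret, each report below $v-8d$ is therefore a most likely destination. There are at least $|Z|/5$ such reports. Hence each has probability at least $1/|Z|$, and no report has probability above $5\delta$. Symmetrically, if $m<v-8d$, the same bounds hold with the reports above $v+8d$.

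In either case she ceases to be far with probability at most
$$5\delta(16d/\delta+1)\le85d\le b/400.$$
The interval $[5/8,11/16]$ contains at least $|Z|/20$ reports. So the expected change in her weight at a switch is at least

- $b/200-b/400=b/400$ if her weight is $1$;
- $b/20-b/40-b/400\ge b/400$ if her weight is $1+b/40$;
- $-2b$ if her weight is $1+b$.

*Step 2: how often she moves.* Let $m>v+8d$. Close opponents with $v_j\in[v+4d,v+7d]$ have probability at least $2d/\beta-\zeta\ge d/\beta$. She beats them, and $\sigma\le-2d$. Her switching rate is thus at least $c_1u$, where
$$c_1=\frac{d(2d)^k}{5\beta}.$$
The case $m<v-8d$ is symmetric.

*Step 3: whom she misleads.* Suppose that her weight is $1+b$, so that $m-v\ge1/8$. Close opponents with
$$v_j\in[m+\gamma/32,\ m+\gamma/16]\subseteq(1/2,3/4]$$
have probability at least $\gamma/(64\beta)-\zeta\ge\gamma/(128\beta)$. Such an opponent wins and gains $v_j-m-\gamma(m-v)\le-\gamma/16$.

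Every report below $m$ is then a better reply for the opponent, with regret at least $\gamma/16$. There are at least $|Z|/2$ of these reports, and each raises the opponent's weight from 0 to at least 1. Per unit mass of bidders of weight $1+b$, weight is therefore created at a rate of at least
$$\frac{u\gamma(\gamma/16)^k}{256\beta}=3\cdot2^kbu.$$
By Step 1, their own weight is lost at a rate of at most $2\cdot2^kbu$.

*Step 4: conclusion.* Put $c_2=\min\{c_1b/400,\,b\}$. Weights are at most 2, so the terms above contribute at least $c_2uY/2$ to $\dot Y$. All other switches by bidders of weight zero contribute nonnegatively. If $\alpha\le\zeta q_0$, mistakes and matches with opponents who are not close cost at most $(2^k+1)\zeta uY$.

Choose $\zeta\le d/\beta$ with $(2^k+1)\zeta\le c_2/4$. Then $\dot Y\ge c_2uY/4$ whenever at most a fraction $\zeta$ of each position is not close. At all times, $\dot Y\ge-(2^k+1)uY$.

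By (2), $\log Y$ stays in a bounded interval from time 1 on, uniformly over paths. So, over long horizons, more than a fraction $\zeta$ of some position is not close for a proportion of time of at least
$$\frac{c_2}{c_2+4(2^k+1)}-o(1).$$
Both $\zeta$ and this limiting proportion depend only on $\gamma$, $k$ and $\beta$. Lemma 6.1(c) gives the result, with $\eta$ equal to one quarter of their product. ∎
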